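\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Participation and the nice sets of regular scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nice set of order $k$ of a scoring rule consists of the alternatives that win whenever they are moved to the top of all ballots together with any $k-1$ others. For $k=2$ it is the set of Condorcet winners. We ask whether some social decision rule can select this set, when it is nonempty, and also satisfy participation. There are $m>k$ alternatives, the electorate is variable, and the first $k$ scores are not all equal. We call these scores \textit{regular} if their smallest gap is the first or the last one. This covers all convex, concave and approval scores, and all scores when $k\leq 3$. For regular scores, such a rule exists if and only if they are Borda scores and $m=k+1$, and we give the rule explicitly. The case $k=2$ is Moulin's theorem on the no-show paradox. We also characterize Borda scores among regular scores, for every $k<m$, by means of positive and negative involvement.
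\end{abstract}

Nice set - Top consistency - Participation - No-show paradox - Borda rule

\section{Introduction}

Two classical results separate the Condorcet principle from the axioms on variable electorates that scoring rules satisfy. A social decision rule (SDR) that always elects the Condorcet winner violates reinforcement as soon as there are three alternatives; see \cite{YL78}. It violates participation as soon as there are four, although with three alternatives it need not; see \cite{Moulin88}. Later work has treated supermajorities \citep{Holzman88}, weaker forms of participation \citep{Perez01,KPV19,Holliday24}, set-valued rules \citep{JPG09}, the number of voters needed \citep{BGP17} and the case of three alternatives \citep{BDP24}. In all of it, the alternative to be elected is singled out by contests between two alternatives.

\cite{YMNA21} describe the Condorcet principle in another way. They move two alternatives to the top of every ballot, and they call an alternative \emph{nice} for a rule if it wins all the top-shifts in which it takes part. Their \emph{top consistency} axiom asks a rule to select its own nice set, and they show that scoring rules do not. Now the nice set of any scoring rule whose first two scores differ is the set of Condorcet winners. So Condorcet-consistency amounts to selecting the nice set of a scoring rule.

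In this description the number two plays no special part. We may top-shift $k$ alternatives, and obtain one analogue of the Condorcet principle for each $k$ and each scoring vector. For instance, with Borda scores and $k=m-1$, the principle says that an alternative should be elected if it wins the Borda count no matter which one of its opponents withdraws. Which of these principles lead to the no-show paradox?

We answer this question for \emph{regular} vectors, those for which the smallest gap among the first $k$ scores is the first or the last. Among them, the principle just stated is the only one compatible with participation (Theorem \ref{main}). It is compatible for every $m\geq 3$, and a suitable rule is easy to describe: give each alternative $m-2$ times its Borda score, plus the highest Borda score in the election held without it. For every other regular vector, and for Borda scores with $m\geq k+2$, no SDR will do. Thus the boundary that Moulin found between three and four alternatives is the first of an infinite sequence of boundaries, between $k+1$ and $k+2$.

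Two further results complete the picture. Reinforcement is incompatible with all of these principles, regular or not (Proposition \ref{reinf}). If participation is weakened to positive and negative involvement, the restriction on $k$ disappears, but Borda scores remain the only admissible regular scores (Theorem \ref{second}). The question on participation is left open for vectors that are not regular, which exist only when $k\geq 4$.

Scoring elections on subsets of alternatives have been studied in depth by \cite{Saari89}. Winners of all contests of a given size are considered by \cite{Meyers14} and, under the name of $k$-consistency, by \cite{Schulze18}. Our rule is a Borda counterpart of the setwise Kemeny rules of \cite{LB10}, \cite{BG13} and \cite{GPS19}, which use plurality scores on subsets. To our knowledge, the compatibility of such winners with participation has not been determined before for $k\geq 3$. Our negative results build on Moulin's device of adding voters who rank the current winner first and a challenger second.

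Section 2 sets out the model. Section 3 presents the rule and the impossibilities, and then the main theorem. Section 4 examines the assumptions. Section 5 deals with the involvement axioms.

\section{Notations and definitions}

Let $A$ be a set of $m\geq 3$ alternatives. Throughout, $k$ is an integer with $2\leq k\leq m-1$, we put $r=m-k$, and a \emph{$k$-set} is a subset of $A$ with $k$ elements. A \emph{profile} assigns a linear order on $A$ to each member of a nonempty finite electorate, drawn from an infinite pool of voters. Orders are listed from best to worst. An SDR $C$ maps each profile to a nonempty subset of $A$. It is not assumed to be anonymous or neutral. We use the following notations.

\begin{itemize}
\item $R+Q$ is obtained from $R$ by adding new voters with the ballots of $Q$, and $tQ$ consists of $t$ copies of $Q$. A single order is also viewed as a one-voter profile.

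\item $n(x,y,R)$ is the number of voters who prefer $x$ to $y$.

\item For $x\in S\subseteq A$, the Borda score of $x$ within $S$ is $\beta_S(x,R)=\sum_{y\in S\setminus\{x\}}n(x,y,R)$.

\item The \emph{top-shift} $R^S$ is obtained by moving $S$ to the top of each ballot, keeping the order within $S$ and the order within $A\setminus S$.
\end{itemize}

A scoring vector is a list $\alpha_1\geq\dots\geq\alpha_m$ of real numbers. The associated scoring rule $C_\alpha$ selects the alternatives with the highest total score.

\begin{definition}
The nice set of order $k$ of $C_\alpha$ at a profile $R$ is
\[
\mathcal{N}^k_\alpha(R)=\{x\in A: x\in C_\alpha(R^S)\text{ for every $k$-set $S$ containing $x$}\}.
\]
An alternative $x$ is the $(\alpha,k)$-winner of $R$ if $C_\alpha(R^S)=\{x\}$ for every $k$-set $S$ containing $x$.
\end{definition}

For $k=2$, this is the nice set of \cite{YMNA21}. If $\alpha_1=\alpha_k$, every alternative is always nice. \emph{We therefore assume from now on that $\alpha_1>\alpha_k$.}

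For a $k$-set $S$ and $x\in S$, let $s_S(x,R)$ be the score of $x$ in $R^S$. A voter contributes $\alpha_p$ to it if she ranks $x$ in position $p$ among the members of $S$. The \emph{lead} of $x$ over $y$ within $S$ is
\[
\Delta_S(x,y,R)=s_S(x,R)-s_S(y,R).
\]
Leads are additive in the profile. As $\alpha_1>\alpha_k$, we have $C_\alpha(R^S)\subseteq S$. Hence $x$ is nice if and only if its leads over other alternatives, within all $k$-sets containing it, are nonnegative. It is the $(\alpha,k)$-winner if and only if they are all positive, and then $\mathcal{N}^k_\alpha(R)=\{x\}$.

\begin{definition}
Let $C$ be an SDR.
\begin{enumerate}
\item $C$ is $(\alpha,k)$-consistent if $C(R)=\mathcal{N}^k_\alpha(R)$ whenever this set is nonempty.
\item $C$ respects $(\alpha,k)$-winners if $C(R)=\{x\}$ whenever $x$ is the $(\alpha,k)$-winner of $R$.
\end{enumerate}
\end{definition}

The first property implies the second. For $k=2$, they are the two usual versions of Condorcet-consistency, with and without majority ties.

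\begin{definition}
The gaps of $\alpha$ are the numbers $\gamma_p=\alpha_p-\alpha_{p+1}$ for $1\leq p\leq k-1$. The vector $\alpha$ is of Borda type if these gaps are all equal. It is regular if the smallest of them is $\gamma_1$ or $\gamma_{k-1}$.
\end{definition}

Both notions depend only on the first $k$ scores. Convex and concave vectors are regular, and so are approval vectors $(1,\dots,1,0,\dots,0)$. This includes plurality and all geometric scores. When $k\leq 3$, every vector is regular. For a vector of Borda type we normalize the gaps to $1$, so that $\Delta_S(x,y,R)=\beta_S(x,R)-\beta_S(y,R)$.

\begin{definition}
In the following, $R$ and $Q$ are arbitrary profiles and $l$ is an arbitrary order.
\begin{enumerate}
\item $C$ satisfies participation if (i) for each $x\in C(R)$ there is $y\in C(R+l)$ with $y\succcurlyeq_l x$, and (ii) for each $y\in C(R+l)$ there is $x\in C(R)$ with $y\succcurlyeq_l x$.

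\item $C$ satisfies positive involvement (PI) if $x\in C(R)$ implies $x\in C(R+l)$ whenever $l$ ranks $x$ first.

\item $C$ satisfies negative involvement (NI) if $x\in C(R+l)$ implies $x\in C(R)$ whenever $l$ ranks $x$ last.

\item $C$ satisfies reinforcement if $C(R+Q)=C(R)\cap C(Q)$ whenever this intersection is nonempty.
\end{enumerate}
\end{definition}

Participation says that by voting, a voter worsens neither her best nor her worst winning alternative. For single-valued rules it is Moulin's axiom. Part (i) implies PI, and part (ii) implies NI.

\section{Highlights on the axioms and characterization}

We begin with two tools and their consequence for reinforcement. We then construct the rule, and finally rule out the other regular cases.

\subsection{Nice sets and reinforcement}

The first tool adapts the construction of \cite{McGarvey53}. It shows that every scoring vector can imitate Borda scores on all $k$-sets at once.

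\begin{proposition}\label{simul}
There is $\kappa>0$ with the following property. For every profile $Q$ and every integer $N\geq 1$, there is a profile $P$, containing each linear order at least $N$ times, such that
\[
\Delta_S(x,y,P)=\kappa\,[\beta_S(x,Q)-\beta_S(y,Q)]
\]
for all $k$-sets $S$ and all $x,y\in S$. We say that $P$ simulates $Q$.
\end{proposition}

\begin{proof}
Let $U$ contain each linear order once. All leads in $U$ are zero. For distinct $u,v$, obtain $U_{uv}$ from $U$ by exchanging $u$ and $v$ in every order in which $v$ is immediately above $u$.

If $S$ does not contain both $u$ and $v$, no score within $S$ changes. Otherwise the score of $u$ rises by $\kappa_0=\sum_{p=1}^{k-1}c_p\gamma_p$, the score of $v$ falls by $\kappa_0$, and the others stay the same. Here $c_p$ counts the orders in which $v$ is immediately above $u$ and has position $p$ within $S$. Each $c_p$ is positive and, by symmetry, independent of $(S,u,v)$. So $\kappa_0$ is a positive constant.

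Let $P$ consist of $N$ copies of $U$ and of $n(u,v,Q)$ copies of $U_{uv}$ for each ordered pair $(u,v)$. Up to a term independent of $x\in S$, the score $s_S(x,P)$ equals
\[
\kappa_0\sum_{z\in S\setminus\{x\}}[n(x,z,Q)-n(z,x,Q)].
\]
Up to another such term, this is $2\kappa_0\beta_S(x,Q)$. Take $\kappa=2\kappa_0$.
\end{proof}

The second tool is the cyclic profile. Identify $A$ with the integers modulo $m$. Let $Z$ be the profile made of the $m$ orders $(i,i+1,\dots,i-1)$, and for $b\in A$ let
\[
D_b=(b+1,\;b,\;b-1,\;\dots,\;b+2).
\]
Given distinct members $b$ and $y$ of a $k$-set $S$, consider the arc $\{y+1,y+2,\dots,b\}$. We write $e$ for its number of elements and $d$ for its number of elements in $S$. Thus $y=b-e$ and $1\leq d\leq\min(e,k-1)$. If $y\neq b+1$, then $y$ stands exactly $d$ places below $b$ in the restriction of $D_b$ to $S$.

\begin{proposition}\label{cyc}
We have $\beta_S(b,Z)-\beta_S(y,Z)=k(e-d)-rd$. This number is at least $-rd$, and it equals $r$ when $y=b+1$.
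\end{proposition}

\begin{proof}
The $e$ orders of $Z$ that start in the arc put $b$ exactly $k-d$ places above $y$ within $S$. The other $m-e$ orders put $b$ exactly $d$ places below $y$. The difference is therefore $e(k-d)-(m-e)d=k(e-d)-rd$. For $y=b+1$ we have $e=m-1$ and $d=k-1$, which gives $r$.
\end{proof}

\begin{proposition}\label{reinf}
For every $k<m$ and every $\alpha$ with $\alpha_1>\alpha_k$, no SDR satisfies reinforcement and respects $(\alpha,k)$-winners.
\end{proposition}

\begin{proof}
Suppose that $C$ does both. Let $P$ simulate $2Z$, choose $a\in C(P)$, and put $b=a-1$. Let $Q$ simulate a profile with $rk+1$ orders that begin with $(a,b)$ and $rk$ orders that begin with $(b,a)$.

Within $k$-sets, the lead of $a$ over $b$ in $Q$ is $\kappa$, and the leads of $a$ and of $b$ over any third alternative are at least $\kappa(2rk+1)$. So $C(Q)=\{a\}$, and reinforcement gives $C(P+Q)=\{a\}$.

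By Proposition \ref{cyc}, the lead of $b$ in $P+Q$ is $\kappa(2r-1)>0$ over $a$. Over any third alternative it is at least $\kappa(2rk+1-2rd)>0$. Thus $C(P+Q)=\{b\}$, a contradiction.
\end{proof}

In particular, $C_\alpha$ fails at some profile to select its own nonempty nice set of order $k$. The frontier that \cite{YMNA21} draw between top consistency and scoring rules is thus present at every order $k<m$.

\subsection{The least regret rule}

For $z\in A$, let
\[
V_z(R)=\max_{y\neq z}\beta_{A\setminus\{z\}}(y,R)
\]
be the winning Borda score when $z$ withdraws. The \emph{regret} of $x$ adds up the amounts by which $x$ falls short of winning these elections:
\[
\rho(x,R)=\sum_{z\neq x}\left[V_z(R)-\beta_{A\setminus\{z\}}(x,R)\right].
\]

\begin{definition}
The least regret rule $C^*$ selects the alternatives that minimize $\rho(\cdot,R)$.
\end{definition}

\begin{proposition}\label{rule}
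Let $k=m-1$ and let $\alpha$ be of Borda type. The rule $C^*$ is anonymous, neutral and $(\alpha,k)$-consistent, and it satisfies participation. If its ties are broken by a fixed order on $A$, the resulting single-valued rule satisfies participation and respects $(\alpha,k)$-winners.
\end{proposition}

\begin{proof}
Anonymity and neutrality are clear. Every term of $\rho(x,R)$ is nonnegative, and all of them vanish if and only if $x\in\mathcal{N}^k_\alpha(R)$. This proves $(\alpha,k)$-consistency.

In the sum $\sum_{z\neq x}\beta_{A\setminus\{z\}}(x,R)$, each $n(x,y,R)$ occurs $m-2$ times. Hence $\rho(x,R)=\sum_{z\in A}V_z(R)-g(x,R)$, where
\[
g(x,R)=(m-2)\,\beta_A(x,R)+V_x(R).
\]
So $C^*$ selects the maximizers of $g$.

Add a voter with order $l$, and let $x\succ_l y$. The difference $\beta_A(x,\cdot)-\beta_A(y,\cdot)$ rises by at least $1$. Every Borda score within a set of $m-1$ alternatives rises by an amount between $0$ and $m-2$. The same is then true of $V_x$ and $V_y$, so $V_x-V_y$ falls by at most $m-2$. Consequently
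\begin{equation}\label{key}
g(x,R+l)-g(y,R+l)\geq g(x,R)-g(y,R)\qquad\text{whenever }x\succ_l y.
\end{equation}

Now take any $x\in C^*(R)$ and $y\in C^*(R+l)$. If $x\succ_l y$, the left side of (\ref{key}) is at most $0$ and the right side is at least $0$, so both are $0$. Thus either $y\succcurlyeq_l x$, or both $x$ and $y$ belong to $C^*(R)\cap C^*(R+l)$. This gives parts (i) and (ii) of participation.

In the second case, a fixed tie-breaking order cannot pick $x$ at $R$ and $y$ at $R+l$. So the single-valued rule satisfies participation too. It respects $(\alpha,k)$-winners because $C^*$ does.
\end{proof}

\begin{remark}
Take four voters with order $(w,x,y,z)$, three with $(x,y,z,w)$ and four with $(z,w,x,y)$. There is no Condorcet winner, and the Borda winner is $x$, with $21$ points against $20$ for $w$. Yet $w$ wins the Borda count by $12$ points to $11$ without $x$, by $12$ to $11$ without $y$, and by $16$ to $14$ without $z$. So $C^*$ elects $w$.
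\end{remark}

\begin{remark}
For $m=3$, $g(x,R)$ is the best Kemeny score of a ranking headed by $x$, so $C^*$ is the Kemeny rule. For every $m$, it never selects a Pareto dominated alternative: if all voters prefer $x$ to $y$, then $g(x,\cdot)>g(y,\cdot)$ holds for the first voter alone, and (\ref{key}) preserves it. Finally, the proof of Proposition \ref{rule} remains valid for weak orders if an indifference counts for half a point in Borda scores.
\end{remark}

\subsection{Consequences of participation}

We first treat regular vectors that are not of Borda type. For these, there are groups of voters who all rank $b+1$ first and whose ballots are nevertheless very useful to $b$.

\begin{proposition}\label{ballots}
Assume that $\gamma_1$ is the smallest gap and that $\alpha$ is not of Borda type. There are numbers $c\geq 0$ and $\varepsilon>0$, and profiles $Q_b$ of a common size for $b\in A$, such that every voter of $Q_b$ ranks $b+1$ first and, for every $k$-set $S$ containing $b$,
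\begin{align*}
\Delta_S(b,b+1,Q_b)&=-c &&\text{if }b+1\in S,\\
\Delta_S(b,y,Q_b)&\geq(c+\varepsilon)\,d &&\text{if }y\in S\setminus\{b,b+1\}.
\end{align*}
\end{proposition}

\begin{proof}
Put $\gamma=\gamma_1$, and let $h$ be the first index with $\gamma_h>\gamma$. Then $2\leq h\leq k-1$. For $1\leq j\leq m-2$, obtain $D_{b,j}$ from $D_b$ by moving $b-j$ to the bottom. Let $Q_b$ consist of $K$ copies of $D_b$ and $2^j$ copies of each $D_{b,j}$. Denote its size by $q$, and put $c=q\gamma$. All these orders begin with $(b+1,b)$, which gives the first equality.

Fix $S$ and $y=b-e\in S\setminus\{b,b+1\}$. Within $S$, the alternative $b$ has the same position $p_0\in\{1,2\}$ in all the orders of $Q_b$, and $y$ has position $p=p_0+d$ in $D_b$. We show that $\Delta_S(b,y,Q_b)>cd$ when $K$ is large.

Case 1: $p>h$. Then $\Delta_S(b,y,D_b)=\gamma_{p_0}+\dots+\gamma_{p-1}$ is a sum of $d$ gaps, one of which is $\gamma_h$. It therefore exceeds $\gamma d$. So $\Delta_S(b,y,Q_b)-q\gamma d$ tends to $+\infty$ with $K$.

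Case 2: $p\leq h$. Then $\Delta_S(b,y,D_b)=\gamma d$. Compare the score of $y$ in $D_{b,j}$ with its score in $D_b$.
\begin{itemize}
\item For $j=e$, it is lower by $\alpha_p-\alpha_k\geq\gamma_h$.
\item For $j<e$, it is higher by at most $\gamma_{p-1}=\gamma$.
\item For $j>e$, it is the same.
\end{itemize}
Hence $\Delta_S(b,y,Q_b)-q\gamma d\geq 2^e\gamma_h-(2^e-2)\gamma>0$ for every $K$.

There are finitely many triples $(b,S,y)$. So one value of $K$, and then one $\varepsilon>0$, serves for all of them.
\end{proof}

\begin{proposition}\label{nonborda}
Assume that $\alpha$ is not of Borda type, and let $C$ respect $(\alpha,k)$-winners. If $\gamma_1$ is the smallest gap, then $C$ violates PI. If $\gamma_{k-1}$ is the smallest gap, then $C$ violates NI.
\end{proposition}

\begin{proof}
Suppose first that $\gamma_1$ is the smallest gap. Take $c$, $\varepsilon$ and the profiles $Q_b$ from Proposition \ref{ballots}, and choose positive integers $T$ and $t$ with
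\[
tc<\kappa rT<t(c+\varepsilon).
\]
Let $P$ simulate $TZ$. Choose $a\in C(P)$, put $b=a-1$, and let $R=P+tQ_b$. By Propositions \ref{cyc} and \ref{ballots}, within every $k$-set,
\begin{equation}\label{leads}
\Delta_S(b,a,R)=\kappa rT-tc>0,\qquad
\Delta_S(b,y,R)\geq\left[t(c+\varepsilon)-\kappa rT\right]d>0
\end{equation}
for $y\notin\{a,b\}$. So $C(R)=\{b\}$. Since all the added voters rank $a$ first, PI is violated.

Suppose now that $\gamma_{k-1}$ is the smallest gap. The scores $\alpha^*_p=-\alpha_{k+1-p}$, for $1\leq p\leq k$, have the gaps of $\alpha$ in reverse order. Take $c$, $\varepsilon$ and the profiles $Q_b$ from Proposition \ref{ballots} applied to $\alpha^*$. Choose $T$ and $t$ as before, with $\kappa$ still the constant of $\alpha$. Let $P$ simulate $TZ$ for $\alpha$ and contain each order more often than there are voters in $tQ_b$.

Choose $a\in C(P)$ and put $b=a-1$. Obtain $R$ from $P$ by deleting, for each ballot $l$ of $tQ_b$, one voter whose ballot is the reverse of $l$. Such a deletion changes each $\alpha$-lead by the corresponding $\alpha^*$-lead in $l$. So (\ref{leads}) holds again, and $C(R)=\{b\}$. But $P$ arises from $R$ by adding voters who rank $a$ last, and $a\in C(P)$. Thus NI is violated.
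\end{proof}

For Borda scores, no such argument can work, as Section 5 will show. We need an intermediate step after which either of two alternatives may be winning. The same pattern underlies the proofs of \cite{Moulin88} and \cite{BGP17} for $k=2$.

\begin{proposition}\label{borda}
Let $\alpha$ be of Borda type and let $m\geq k+2$. No SDR respects $(\alpha,k)$-winners and satisfies part (i) of participation.
\end{proposition}

\begin{proof}
Suppose that $C$ does both. Rotating the labels if necessary, assume that $2\in C(16Z)$. We use the four orders
\begin{align*}
D_1&=(2,1,0,-1,\dots,3), & X&=(2,0,1,-1,\dots,3),\\
D_0&=(1,0,-1,\dots,3,2), & Y&=(1,2,0,-1,\dots,3).
\end{align*}
Let $R=16Z+6X+10Y$. The order $X$ ranks $2$ first, so $2\in C(16Z+6X)$. The order $Y$ ranks $1$ and $2$ above all others, so ten applications of part (i) show that $C(R)$ contains $1$ or $2$. Below, leads are taken within an arbitrary $k$-set $S$ containing the two alternatives compared.

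\medskip
Case 1: $2\in C(R)$. Let $R'=R+(16r-3)D_1$. By PI, $2\in C(R')$. Compare $R'$ with $H=16Z+(16r+13)D_1$. Proposition \ref{cyc}, with $b=1$, gives
\[
\Delta_S(1,2,H)=-13,\qquad \Delta_S(1,y,H)=16k(e-d)+13d\geq 13\quad(y\neq 1,2).
\]
We pass from $H$ to $R'$ by raising $0$ just above $1$ in six copies of $D_1$, and raising $1$ just above $2$ in ten others. Each exchange of the first kind lowers the lead of $1$ over $0$ by $2$, and lowers its other leads by at most $1$. Each exchange of the second kind raises the lead of $1$ over $2$ by $2$, and lowers none of its leads. Therefore
\[
\Delta_S(1,2,R')\geq-13-6+20=1,\qquad \Delta_S(1,y,R')\geq 13-12=1\quad(y\neq 1,2).
\]
So $C(R')=\{1\}$, a contradiction.

\medskip
Case 2: $1\in C(R)$. Let $R'=R+(16r-15)D_0$. By PI, $1\in C(R')$. Compare $R'$ with $H=16Z+(16r+1)D_0$. Proposition \ref{cyc}, with $b=0$, gives
\[
\Delta_S(0,1,H)=-1,\qquad \Delta_S(0,y,H)=16k(e-d)+d\quad(y\neq 0,1).
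\]
We pass from $H$ to $R'$ by replacing sixteen copies of $D_0$ with $6X+10Y$.
\begin{itemize}
\item The lead of $0$ over $1$ is $-1$ in $D_0$, is $1$ in $X$, and is at least $-2$ in $Y$. So $\Delta_S(0,1,R')\geq-1+12-10=1$.

\item For $y\notin\{0,1,2\}$, the lead of $0$ over $y$ is at least as large in $X$ and in $Y$ as in $D_0$. So $\Delta_S(0,y,R')\geq d>0$.

\item For $y=2$, we have $e=m-2\geq k\geq d+1$. The lead of $0$ over $2$ is $d$ in $D_0$, and it is $-1$ in $X$ and in $Y$. So $\Delta_S(0,2,R')\geq 16k+d-16(d+1)\geq d>0$.
\end{itemize}
Thus $C(R')=\{0\}$, again a contradiction.
\end{proof}

\subsection{Regular vectors: a characterization}

\begin{theorem}\label{main}
Let $2\leq k\leq m-1$, and let $\alpha$ be a regular scoring vector with $\alpha_1>\alpha_k$. The following statements are equivalent.
\begin{enumerate}
\item Some SDR satisfies participation and respects $(\alpha,k)$-winners.
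\item Some single-valued SDR satisfies participation and respects $(\alpha,k)$-winners.
\item Some anonymous and neutral SDR satisfies participation and is $(\alpha,k)$-consistent.
\item The vector $\alpha$ is of Borda type and $m=k+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Sufficiency of 4:} Proposition \ref{rule} shows that 4 implies 2 and 3. Each of these implies 1.

\textbf{Necessity of 4:} Let $C$ be as in 1. It satisfies PI and NI. Since $\alpha$ is regular, Proposition \ref{nonborda} shows that $\alpha$ is of Borda type. Proposition \ref{borda} then gives $m\leq k+1$.
\end{proof}

For $k=2$, every vector is of Borda type, and we recover Moulin's result that the Condorcet principle is compatible with participation only for $m=3$. For $k=3$, every vector is regular, so the answer is again complete: the only compatible case is that of Borda scores with four alternatives.

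\section{Role of the assumptions}

\paragraph{Neither axiom can be dropped:}
Every scoring rule satisfies participation. For every $\alpha$ and $k$, the rule that selects $\mathcal{N}^k_\alpha(R)$ when it is nonempty, and $A$ otherwise, is $(\alpha,k)$-consistent. So the impossibilities come from the two axioms together.

\paragraph{The bound $k<m$ cannot be dropped:}
For $k=m$, the nice set is $C_\alpha(R)$, and $C_\alpha$ itself meets both requirements.

\paragraph{Regularity:}
It is used only through Proposition \ref{nonborda}. We do not know whether Theorem \ref{main} holds without it. The first open case is $k=4$ with a middle gap smaller than the other two.

\paragraph{Whose nice set is selected:}
The rule $C^*$ selects the nice set of the Borda rule. We do not claim that it selects its own nice set of order $m-1$, which is the literal analogue of top consistency.

\section{Involvement and Borda scores}

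The two halves of statement 4 in Theorem \ref{main} have different origins. The restriction to Borda scores comes from PI and NI alone. We now show that the restriction to $m=k+1$ does not. Let $\bar\alpha=(\alpha_1+\dots+\alpha_k)/k$.

\begin{proposition}\label{invol}
Assume that
\begin{equation}\label{ends}
\alpha_1-\bar\alpha\leq\frac{k-1}{2}\,\gamma_1
\qquad\text{and}\qquad
\bar\alpha-\alpha_k\leq\frac{k-1}{2}\,\gamma_{k-1}.
\end{equation}
Then, for every $m>k$, some anonymous and neutral SDR satisfies PI and NI and respects $(\alpha,k)$-winners.
\end{proposition}

\begin{proof}
Given a profile $R$ with $n$ voters and distinct alternatives $x$ and $y$, let
\[
\mu(y,x)=\min_{S\ni x,y}\Delta_S(y,x,R),\qquad
\delta(y)=\max_{S\ni y}\,[n\bar\alpha-s_S(y,R)],
\]
where $S$ ranges over $k$-sets. Say that $y$ \emph{defeats} $x$ if both $\mu(y,x)$ and $\frac{k-1}{2}\mu(y,x)-\delta(y)$ are positive. Let $C(R)$ be the set of undefeated alternatives. This definition is anonymous and neutral.

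To see that $C(R)\neq\emptyset$, suppose that there is a cycle of defeats through distinct alternatives. If it has at most $k$ members, take a $k$-set containing them all. Within this set the leads along the cycle are positive and add up to zero, which is impossible.

If the cycle has more than $k$ members, choose on it a defeat of $x$ by $y$ with the smallest value $\mu_0=\mu(y,x)$. Let $S$ consist of $y$ and its $k-1$ predecessors on the cycle. The $i$-th predecessor has a score of at least $s_S(y,R)+i\mu_0$ within $S$, and the average score within $S$ is $n\bar\alpha$. Hence
\[
\delta(y)\geq n\bar\alpha-s_S(y,R)\geq\frac{k-1}{2}\,\mu_0,
\]
and $y$ does not defeat $x$. So there is no cycle, and $C(R)\neq\emptyset$.

An $(\alpha,k)$-winner $y$ has $\delta(y)<0$ and $\mu(y,x)>0$ for all $x\neq y$. It defeats all other alternatives, so $C(R)=\{y\}$.

A new voter who ranks $x$ first lowers $\mu(y,x)$ by at least $\gamma_1$, and lowers $\delta(y)$ by at most $\alpha_1-\bar\alpha$. By (\ref{ends}), she creates no defeat of $x$, which proves PI. A new voter who ranks $x$ last raises $\mu(y,x)$ by at least $\gamma_{k-1}$, and raises $\delta(y)$ by at most $\bar\alpha-\alpha_k$. By (\ref{ends}), she removes no defeat of $x$, which proves NI.
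\end{proof}

For $k=2$, this rule is the one studied by \cite{KPV19} and called the defensible set by \cite{Holliday24}.

\begin{theorem}\label{second}
Let $2\leq k\leq m-1$, and let $\alpha$ be a regular scoring vector with $\alpha_1>\alpha_k$. Some SDR satisfies PI and NI and respects $(\alpha,k)$-winners if and only if $\alpha$ is of Borda type.
\end{theorem}

\begin{proof}
\textbf{Sufficiency:} A vector of Borda type satisfies (\ref{ends}) with equality, so Proposition \ref{invol} applies.

\textbf{Necessity:} This is Proposition \ref{nonborda}.
\end{proof}

\begin{remark}
Regularity cannot be dropped from Theorem \ref{second}. For $k\geq 4$, the scores $(\alpha_1,\dots,\alpha_k)=(1,0,\dots,0,-1)$ are not of Borda type, and they satisfy (\ref{ends}). To extend Theorem \ref{main} to such vectors, one would have to use more of participation than PI and NI.
\end{remark}

\end{document}
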